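\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

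\begin{document}

\title{Robust Utility Maximization with L\'evy Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the robust portfolio problem of Neufeld and Nutz, the characteristics of the whole vector of returns lie in a set of L\'evy triplets. We ask what can be guaranteed if this specification is only known to hold for each of several groups of stocks taken alone, for instance for every pair. The groups may overlap arbitrarily, and the joint law is only required to be locally absolutely continuous with respect to an original model. For power utility with relative risk aversion above one, compact constraints, and a bounded set of triplets closed under averaging, we determine the optimal long-run growth rate of the certainty equivalent. A constant-proportion strategy secures this rate at every horizon. In the Black--Scholes case, Merton's portfolio is replaced by a Kelly portfolio with a group-lasso penalty.
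\end{abstract}

\section{Introduction}

This paper concerns the maxmin problem
\begin{equation}\label{eq:intro}
 \sup_\pi\inf_{P\in\fQ}E^P[U(W^\pi_T)]
\end{equation}
of an investor whose model for $d$ stocks has been verified only a few stocks at a time. The utility of the terminal wealth $W_T^\pi$ is $U(x)=\log x$ or $U(x)=x^p/p$ with $p<0$. Neufeld and Nutz~\cite{NN} solve the problem for the class $\fP$ of laws under which the differential characteristics of the returns lie in a convex set $\Theta$ of L\'evy triplets. They find that a constant proportion is optimal and that L\'evy laws suffice to produce the worst case.

Characteristics depend on the filtration, and $\fP$ prescribes them in the filtration of the entire market. A set $\Theta$, however, is typically assembled from estimates for single stocks, pairs or sectors. We therefore fix a family $\cS$ of groups of stocks and let $\fQ$ consist of the laws which no single group can tell apart from a member of $\fP$, subject to an absolute continuity condition. This class can be much larger than $\fP$ even if the groups determine $\Theta$. For example, the pairs determine a Black--Scholes triplet, but a process whose pairs are all Brownian need not be Brownian. How much of the guarantee of~\cite{NN} survives, and which portfolio should be held?

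For logarithmic utility, nothing changes if $\Theta$ is determined by the groups and satisfies the moment condition of~\cite{NN}. Our main results, Theorems~\ref{th:main} and~\ref{th:worst}, treat $p<0$. Let the constraint set $K$ be compact and let $\Theta$ be bounded and closed under averaging. Then the optimal certainty equivalent grows at the exponential rate
\begin{equation}\label{eq:introRate}
 v=\max_{y\in K}\inf_\theta\Big\{g^\theta(y)+\frac1{|p|}\max_{S\in\cS}H(\theta_S|\Theta_S)\Big\}.
\end{equation}
Here $\theta$ runs over Girsanov transforms of the triplets in $\Theta$, the function $g^\theta$ is the logarithmic growth rate under $\theta$, and $H(\theta_S|\Theta_S)$ is the entropy rate of the transform as seen by the group $S$. A maximizer $\hat y$, held as a constant proportion, guarantees the certainty equivalent $e^{vT}$ for every $T$. Conversely, for each $\eps>0$ there is a model in $\fQ$ with stationary increments in which no dynamic strategy exceeds the rate $v+\eps$.

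The loss can be large. Take $d$ identical Black--Scholes stocks, any $k\ge2$ of which are known to be independent. Then $\fP$ is a single law and the theory of~\cite{NN} returns Merton's portfolio. According to~\eqref{eq:introRate}, the investor should instead act as if her risk aversion were $1+|p|d/k$ rather than $1+|p|$, and her rate stays bounded as $d\to\infty$. We give the formula for all nondegenerate Black--Scholes models and all $\cS$. When the groups are single stocks, we prove two further results. In the Black--Scholes case with slack constraints and a nondegenerate optimizer holding $m$ stocks, dynamic trading improves on $e^{vT}$ by a factor of exact order $T^{(m-1)/2}$. For given L\'evy marginals with bounded jumps and unknown dependence, a sufficiently risk averse long-only investor holds just one stock, apart from ties. We do not treat $0<p<1$, and for $p<0$ we do not compute the exact finite-horizon value.

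The guarantee is proved with the Donsker--Varadhan formula~\cite{DE} and an averaged triplet that does not depend on any filtration. For the converse, we insert a rare regime with triplet $\theta$ into a reference model without changing the law of any group. For two marginals, one can place mass on the desired event and couple the remainders arbitrarily. Yu and Tan~\cite{YT} and Yu~\cite{Yu} obtain the maximum of two relative entropies as the large deviation rate for couplings of i.i.d.\ sequences, and this is the closest precedent for the penalty in~\eqref{eq:introRate}. For overlapping groups, consistent marginals need not admit a joint law~\cite{Vo}, so the remainders cannot simply be coupled. Lemma~\ref{le:hide} replaces that step by a telescoping identity which spreads the corrections for the various groups over different time periods.

Extensions of~\cite{NN} to time-dependent sets~\cite{LM} and to path-dependent sets for continuous prices~\cite{CN} retain the joint filtration. So do the models of correlation ambiguity in~\cite{FPW,PWZ}. Concentration on one asset under full correlation ambiguity is due to~\cite{LZ,PWZ} in the mean--variance setting. One-period problems with given marginals are studied in~\cite{PP,LL}, and with overlapping marginals in~\cite{DLN}. Robust long-run criteria for other classes of models appear in~\cite{KR,Kn}. The norm in our Black--Scholes formula is a weighted form of the overlapping group lasso of~\cite{JOV}, and $\ell^1$-penalties were used to regularize portfolios in~\cite{Br}. We are not aware of earlier work on~\eqref{eq:intro} for the class $\fQ$.

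Section~\ref{se:problem} defines the problem and states the results. Section~\ref{se:local} studies the deterministic problem~\eqref{eq:introRate}. Logarithmic and power utility are treated in Sections~\ref{se:log} and~\ref{se:power}, and the special cases in Section~\ref{se:special}.

\section{The Optimization Problem}\label{se:problem}

\subsection{Setup for Model Uncertainty}

Let $X$ be the canonical process on the space $\Omega$ of c\`adl\`ag paths $\R_+\to\R^d$ starting at zero, with natural filtration $(\cF_t)$. In every dimension we use the truncation function $h(z)_i=(-1)\vee z_i\wedge1$. The L\'evy law with triplet $\theta=(b,c,F)$ is denoted by $P^\theta$. As in~\cite{NN}, L\'evy measures are topologized by weak convergence of $(|z|^2\wedge1)F(dz)$; the triplets then form a standard Borel space. Given a nonempty set $\Theta$ of triplets, $\fP$ is the set of laws under which $X$ is a semimartingale with absolutely continuous characteristics whose derivatives lie in $\Theta$ almost everywhere.

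For $S\subseteq\{1,\dots,d\}$, put $X^S=(X^i)_{i\in S}$ and let $\theta_S=(b_S,c_{SS},F_S)$ be the triplet of $X^S$ under $P^\theta$. Thus $F_S$ is the projection of $F$ with its mass at the origin removed. Let $\Theta_S=\{\theta_S:\theta\in\Theta\}$. We fix a family $\cS$ of nonempty sets, called \emph{groups}, which covers $\{1,\dots,d\}$.

\begin{definition}\label{de:Q}
A law $P$ on $\Omega$ belongs to $\fQ$ if
\begin{enumerate}
\item for each $S\in\cS$ there is $P_S\in\fP$ such that $X^S$ has the same law under $P$ and $P_S$, and
\item there is $P_0\in\fP$ such that $P\ll P_0$ on $\cF_t$ for all $t$.
\end{enumerate}
\end{definition}

By~(ii), $X$ is a semimartingale under each $P\in\fQ$, and $\fP$ and $\fQ$ have the same polar sets on finite horizons. Clearly $\fP\subseteq\fQ$, with equality if the whole market is a group.

\subsection{Utility and Constraints}

The following conditions hold throughout.

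\begin{assumption}\label{as:main}
(i) The set $\Theta$ is Borel, satisfies
\[
 \sup_{(b,c,F)\in\Theta}\Big\{|b|+|c|+\int|z|^2\wedge1\,F(dz)\Big\}<\infty,
\]
and contains the barycenter of every probability measure on $\Theta$.

(ii) The constraint set $K\subseteq\R^d$ is compact, convex and contains $0$. Moreover, $1+y^\top z\ge0$ for $F$-a.e.\ $z$, whenever $y\in K$ and $(b,c,F)\in\Theta$.
\end{assumption}

Every compact convex $\Theta$ satisfies~(i), and (ii) is the assumption on the constraints in~\cite{NN}. Let $\cA$ be the set of predictable $K$-valued processes. With unit initial capital, the wealth of $\pi\in\cA$ is the stochastic exponential $W^\pi=\mathcal E(\int\pi\,dX)\ge0$. We measure performance by the logarithm of the certainty equivalent,
\[
 J_T(P,\pi)=\begin{cases}\frac1p\log E^P[(W_T^\pi)^p],&p<0,\\[2pt] E^P[\log W^\pi_T],&p=0,\end{cases}
\]
where $0^p=\infty$ and $\log0=-\infty$. Problem~\eqref{eq:intro} is equivalent to
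\[
 V_T=\sup_{\pi\in\cA}\inf_{P\in\fQ}J_T(P,\pi).
\]

\subsection{Main Results}

Let $\theta=(b,c,F)$ satisfy
\begin{equation}\label{eq:logmoment}
 \int_{|z|>1}\log|z|\,F(dz)<\infty .
\end{equation}
If $1+y^\top z\ge0$ holds $F$-a.e., the logarithmic growth rate of $y$ is
\[
 g^\theta(y)=y^\top b-\frac12y^\top cy+\int\big[\log(1+y^\top z)-y^\top h(z)\big]\,F(dz)\in[-\infty,\infty).
\]
Unlike in~\cite{NN}, $g^\theta$ denotes this function for all values of $p$.

\begin{proposition}\label{pr:log}
Let $p=0$. Suppose that the integral in~\eqref{eq:logmoment} is bounded on $\Theta$, and that $\Theta$ contains each triplet $\theta$ with $\theta_S\in\Theta_S$ for all $S\in\cS$. Then $V_T=T\max_{y\in K}\inf_{\theta\in\Theta}g^\theta(y)$, as for the class $\fP$, and every maximizer is an optimal strategy.
\end{proposition}

For the rest of this section, $p<0$. The \emph{entropy rate} of $\theta=(b,c,F)$ relative to $\vartheta=(b',c',F')$ is
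\[
 H(\theta|\vartheta)=\frac12\beta^\top c\beta+\int(Y\log Y-Y+1)\,dF'
\]
if there are a vector $\beta$ and a function $Y\ge0$ for which this integral is finite and
\begin{equation}\label{eq:girsanov}
 c=c',\qquad dF=Y\,dF',\qquad b=b'+c\beta+\int h\,(Y-1)\,dF'.
\end{equation}
Otherwise, $H(\theta|\vartheta)=\infty$. The integral in~\eqref{eq:girsanov} converges absolutely by the Cauchy--Schwarz inequality, as $(\sqrt Y-1)^2\le Y\log Y-Y+1$. We use the classical fact that
\begin{equation}\label{eq:classical}
 \text{the relative entropy of $P^\theta$ with respect to $P^\vartheta$ on $\cF_t$ is }tH(\theta|\vartheta);
\end{equation}
see \cite[Theorem~IV.4.39]{JS} for absolute continuity and \cite{CT,ES} for the formula. The two terms of $H$ come from the Brownian and the Poisson part. In particular, $H(\theta_S|\vartheta_S)\le H(\theta|\vartheta)$. When the second argument of $H$ is a set, we mean the infimum over that set.

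\begin{definition}
Let $\Theta^\sharp$ be the set of triplets $\theta$ satisfying $H(\theta|\Theta)<\infty$ and~\eqref{eq:logmoment}. For $\theta\in\Theta^\sharp$ and $y\in K$, put
\[
 D(\theta)=\max_{S\in\cS}H(\theta_S|\Theta_S),\qquad
 G(y)=\inf_{\theta\in\Theta^\sharp}\Big\{g^\theta(y)+\frac{D(\theta)}{|p|}\Big\},\qquad v=\sup_KG.
\]
\end{definition}

\begin{theorem}[Optimal Rate]\label{th:main}
Let $p<0$.
\begin{enumerate}
\item The number $v$ is finite and attained. Every maximizer $\hat y$ of $G$ satisfies
\[
 J_T(P,\hat y)\ge Tv\quad\text{for all }P\in\fQ\text{ and }T>0.
\]
\item We have
\[
 \lim_{T\to\infty}\frac{V_T}{T}=\lim_{T\to\infty}\frac1T\inf_{P\in\fQ}\sup_{\pi\in\cA}J_T(P,\pi)=v.
\]
\item For each constant $y\in K$, we have $\frac1T\inf_{P\in\fQ}J_T(P,y)\to G(y)$. Hence $y$ achieves the rate $v$ if and only if it maximizes $G$.
\end{enumerate}
\end{theorem}

The models which enforce this rate do not have to be tailored to the horizon or to the strategy.

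\begin{theorem}[Nearly Worst Models]\label{th:worst}
Let $p<0$ and $\eps>0$. There are $P\in\fQ$ and $C<\infty$ such that
\[
 J_T(P,\pi)\le T(v+\eps)+C\quad\text{for all }\pi\in\cA\text{ and }T>0.
\]
Moreover, $X$ has stationary increments under $P$, and there is one $Q\in\fP$ which is locally equivalent to $P$ and gives every group the same law as $P$.
\end{theorem}

Without jumps, the infimum defining $G$ can be evaluated. For a positive definite matrix $c$, consider the norm
\[
 \|y\|_\cS=\min\Big\{\sum_{S\in\cS}\sqrt{(y^S)^\top c\,y^S}\;:\;y=\sum_{S\in\cS}y^S,\ \ y^S_i=0\text{ for }i\notin S\Big\}.
\]
If the groups are the single stocks, then $\|y\|_\cS=\sum_i\sigma_i|y_i|$ with $\sigma_i=\sqrt{c_{ii}}$.

\begin{corollary}\label{co:BS}
Let $p<0$ and $\Theta=\{(b,c,0)\}$ with $c$ positive definite. Then
\begin{equation}\label{eq:BS}
 G(y)=y^\top b-\frac12y^\top cy-\frac{|p|}2\|y\|_\cS^2 .
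\end{equation}
The rate $v$ equals Merton's rate $\max_{y\in K}\{y^\top b-\frac{1-p}2y^\top cy\}$ if the maximizer of the latter is supported in one group, and is strictly smaller otherwise.
\end{corollary}

\begin{example}
Let $b=\mu\mathbf 1$, $c=\sigma^2I$, and let $\cS$ consist of all sets of size $k$. Splitting $\mathbf 1$ evenly over the groups gives $\|\mathbf 1\|_\cS\le\sigma d/\sqrt k$, and the Cauchy--Schwarz inequality gives equality. By symmetry, if $K$ is large enough,
\[
 \hat y=\frac{\mu}{\sigma^2(1+|p|d/k)}\,\mathbf 1,\qquad
 v=\frac{d\,\mu^2}{2\sigma^2(1+|p|d/k)}\le\frac{k\,\mu^2}{2|p|\sigma^2}.
\]
For $k\ge2$, the Black--Scholes law is the only L\'evy law in $\fQ$. Hence, if $2\le k<d$ and $\mu\neq0$, L\'evy laws do not even give the correct rate.
\end{example}

The limit in Theorem~\ref{th:main}(ii) cannot be replaced by an identity.

\begin{proposition}\label{pr:second}
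In Corollary~\ref{co:BS}, let the groups be the single stocks, and let the maximizer $\hat y$ of~\eqref{eq:BS} over $\R^d$ have $m\ge1$ nonzero entries. Suppose that $K\supseteq\{y:\|y\|_\cS\le\|\hat y\|_\cS\}$ and that $|b_i-(c\hat y)_i|<|p|\sigma_i\|\hat y\|_\cS$ whenever $\hat y_i=0$. Then, as $T\to\infty$,
\[
 V_T=Tv+\frac{m-1}2\log T+O(1),\qquad \inf_{P\in\fQ}J_T(P,\hat y)=Tv+O(1).
\]
\end{proposition}

Our last result concerns jumps with completely unknown dependence. Let $\vartheta^i=(b_i,c_i,F_i)$, $1\le i\le d$, be one-dimensional triplets, each $F_i$ being carried by a compact subset of $(-1,\infty)$. Put $\kappa_i(u)=\log E[e^{-uX^i_1}]$, where $X^i$ has triplet $\vartheta^i$. We assume that $\kappa_i$ attains its minimum at some $u_i>0$ and that $\eta_i:=-\kappa_i(u_i)>0$. For a Black--Scholes stock, $\eta_i$ is half the squared Sharpe ratio.

\begin{proposition}\label{pr:one}
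In this setting, let the groups be the single stocks, and let
\[
 \Theta=\{\theta:\theta_{\{i\}}=\vartheta^i\text{ for all }i\},\qquad K=\Big\{y\in\R^d_+:\sum_iy_i\le1\Big\}.
\]
Suppose that $\eta_1>\eta_i$ for all $i\ge2$. Then there is $p_0<0$ such that for all $p\le p_0$, the only maximizer of $G$ is $(t_p,0,\dots,0)$, where $t_p>0$ is the classical optimal proportion for the first stock alone.
\end{proposition}

This conclusion fails for the class $\fP$. Indeed, if $d=2$, $F_1=0$ and $c_2=0$, then $\fP$ contains only the law under which the two stocks are independent, and both are held for all large $|p|$.

\section{The Local Analysis}\label{se:local}

We first write $H$ as a supremum of affine functions. A \emph{test} is a triple $\xi=(u,M,\phi)$ consisting of a vector, a symmetric matrix, and a bounded Borel function with $\phi(z)=u^\top z$ near the origin. For $\theta=(b,c,F)$, set
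\begin{align*}
 \ell_\xi(\theta)&=u^\top b+\tr(Mc)+\int(\phi-u^\top h)\,dF,\\
 \Lambda_\xi(\theta)&=\ell_\xi(\theta)+\frac12u^\top cu+\int(e^\phi-1-\phi)\,dF.
\end{align*}

\begin{lemma}\label{le:var}
In any dimension, $H(\theta|\vartheta)=\sup_\xi\{\ell_\xi(\theta)-\Lambda_\xi(\vartheta)\}$. In particular, $H$ is jointly convex.
\end{lemma}

\begin{proof}
Write $\vartheta=(b',c',F')$. If $c\ne c'$, varying $M$ shows that the supremum is infinite. If $F\not\ll F'$, the same follows from $u=0$ and $\phi=n1_B$, where $B$ is bounded away from zero and $F'(B)=0<F(B)$. Assume therefore that $c=c'$ and $dF=Y\,dF'$, and let $I=\int(Y\log Y-Y+1)\,dF'$.

For $\phi_n=(-n)\vee\log Y\wedge n$, the functions $\phi_nY-e^{\phi_n}+1$ are nonnegative and increase to $Y\log Y-Y+1$. The tests $(0,0,\phi_n1_{|z|>1/n})$ thus show that the supremum is at least $I$, so we may assume $I<\infty$. With $a=b-b'-\int h(Y-1)\,dF'$, we have
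\[
 \ell_\xi(\theta)-\Lambda_\xi(\vartheta)=u^\top a-\frac12u^\top cu+\int(\phi Y-e^\phi+1)\,dF'.
\]
The integral is at most $I$. For $\phi=u^\top z\,1_{|z|\le1/n}+\phi_n1_{|z|>1/n}$ it tends to $I$, because the integrand is $O(|z||Y-1|+|z|^2)$ on $\{|z|\le1/n\}$. Finally, $\sup_u\{u^\top a-\frac12u^\top cu\}$ equals $\frac12\beta^\top c\beta$ if $a=c\beta$, and is infinite if $a$ is not in the range of $c$.
\end{proof}

It follows that $\Theta^\sharp$ is convex and that $D$ is finite and convex on $\Theta^\sharp$. The set $\Theta^\sharp$ is nonempty, as one sees by taking $Y=1_{|z|\le1}$ in~\eqref{eq:girsanov}.

\begin{lemma}\label{le:minimax}
The functions $g^\theta$, $\theta\in\Theta^\sharp$, and $G$ attain their maxima on $K$. We have $G(ry)\ge rG(y)$ for $0<r<1$, and
\[
 v=\inf_{\theta\in\Theta^\sharp}\Big\{\max_Kg^\theta+\frac{D(\theta)}{|p|}\Big\}\in[0,\infty).
\]
\end{lemma}

\begin{proof}
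For $y\in K$, the integrand in $g^\theta(y)$ is at most $C(1+\log|z|)1_{|z|>1}$. By Fatou's lemma, the concave function $g^\theta$ is upper semicontinuous, and hence so is $G$. This gives the maxima, and $v\ge G(0)\ge0$. Put $\Phi(\theta,y)=g^\theta(y)+D(\theta)/|p|$. As $g^\theta(0)=0$ and $D\ge0$, we have $\Phi(\theta,ry)\ge r\Phi(\theta,y)$, whence $G(ry)\ge rG(y)$.

On $\Theta^\sharp\times rK$, the function $\Phi$ is finite, convex in $\theta$, and concave and upper semicontinuous in $y$. As $rK$ is compact, the Kneser--Fan minimax theorem \cite[Theorem~4.2]{Si} yields
\[
 r\inf_\theta\max_K\Phi\le\inf_\theta\max_{rK}\Phi=\max_{rK}G\le v.
\]
Let $r\uparrow1$. The opposite inequality is immediate.
\end{proof}

We also need the well-known num\'eraire property of the log-optimal portfolio; see~\cite{KK}.

\begin{lemma}\label{le:num}
Let $\theta\in\Theta^\sharp$ and let $y_*$ maximize $g^\theta$ on $K$. Then $W^{y_*}>0$ $P^\theta$-a.s., and $E^{P^\theta}[W_t^\pi/W_t^{y_*}]\le1$ for all $\pi\in\cA$ and $t\ge0$.
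\end{lemma}

\begin{proof}
Since $g^\theta(y_*)\ge0$, we have $1+y_*^\top z>0$ $F$-a.e., which gives positivity. Let $y\in K$. The function $g^\theta$ is finite at $\bar y=(y+y_*)/2$ because $1+\bar y^\top z\ge(1+y_*^\top z)/2$. Monotone convergence of the difference quotients at $y_*$ now gives
\[
 \rho(y):=(y-y_*)^\top(b-cy_*)+\int(y-y_*)^\top\Big[\frac{z}{1+y_*^\top z}-h(z)\Big]F(dz)\le0 .
\]
By It\^o's formula, the nonnegative process $Z=W^\pi/W^{y_*}$ has drift rate $Z_-\rho(\pi)\le0$, so it is a supermartingale.
\end{proof}

\section{Proofs for Logarithmic Utility}\label{se:log}

Fix $T>0$. Let $X(h)=X-\sum_{s\le\cdot}(\Delta X_s-h(\Delta X_s))$, let $[X]^c$ be the continuous part of the quadratic covariation, and let $\mu^X$ be the jump measure. The \emph{mean triplet} of a semimartingale law $R$ is
\[
 \bar\theta^R=\frac1T\Big(E^R\big[X(h)_T\big],\ E^R\big[[X]^c_T\big],\ E^R\big[\mu^X([0,T]\times\cdot\,)\big]\Big).
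\]
This definition involves no compensators, which is why it passes to subsets of the stocks.

\begin{lemma}\label{le:mean}
Let $R$ have a bounded density with respect to some $P\in\fQ$.
\begin{enumerate}
\item $\bar\theta^R$ is a L\'evy triplet, and $\bar\theta^R_S$ depends only on the law of $X^S$ under $R$.
\item If $R\in\fP$, then $\bar\theta^R\in\Theta$.
\item If $\bar\theta^R$ satisfies~\eqref{eq:logmoment}, then $E^R[\log W^y_T]=Tg^{\bar\theta^R}(y)$ for all $y\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a law in $\fP$ with differential characteristics $(b_t,c_t,F_t)$. Then $X(h)-\int b_t\,dt$ is a square-integrable martingale, $[X]^c=\int c_t\,dt$, and $\mu^X$ has compensator $F_t(dz)\,dt$. Hence the variables
\[
 X^i(h)_T,\qquad [X^i]^c_T,\qquad \sum_{t\le T}|\Delta X^i_t|^2\wedge1
\]
are integrable, and the mean triplet is a barycenter of elements of $\Theta$. This proves~(ii).

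Quadratic covariations are limits in probability of sums of products of increments, so the distributions of $X^S(h)_T$, $[X^S]_T^c$ and $\mu^{X^S}$ depend only on the law of $X^S$. As $\cS$ is a cover, the displayed variables are integrable under every $P\in\fQ$, hence under $R$. Together with $2|[X^i,X^j]^c|\le[X^i]^c+[X^j]^c$, this proves~(i). For~(iii), take expectations in the Dol\'eans-Dade formula
\[
 \log W_T^y=y^\top X(h)_T-\frac12y^\top[X]^c_T\,y+\sum_{t\le T}\big[\log(1+y^\top\Delta X_t)-y^\top h(\Delta X_t)\big].
\]
The positive parts of the summands have an integrable sum by~\eqref{eq:logmoment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:log}]
Let $P\in\fQ$. By Lemma~\ref{le:mean}, $\bar\theta^P_S=\bar\theta^{P_S}_S\in\Theta_S$ for all $S\in\cS$. Thus $\bar\theta^P\in\Theta$, and $J_T(P,y)\ge T\inf_\Theta g^\theta(y)$ for all $y\in K$. By \cite[Theorem~2.4]{NN}, the maximum over $y$ of the right-hand side exists and is the value of the problem for $\fP$. That value is at least $V_T$, since $\fP\subseteq\fQ$.
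\end{proof}

\section{Proofs for Power Utility}\label{se:power}

From now on $p<0$. We write $\cH_\cG(R|Q)$ for relative entropy on a $\sigma$-field $\cG$, and $\cF^S_T=\sigma(X^S_t:t\le T)$. The first three lemmas establish the guarantee.

\begin{lemma}\label{le:proj}
Let $Z$ be a semimartingale on some filtered probability space, with $Z_0=0$ and differential characteristics $\vartheta_t\in\Theta$. Let $S\subseteq\{1,\dots,d\}$. There is a $\Theta$-valued process $\tilde\vartheta$, predictable for the filtration generated by $Z^S$, such that $Z^S$ has differential characteristics $(\tilde\vartheta_t)_S$ in that filtration.
\end{lemma}

\begin{proof}
On the product of the sample space with $(\R_+,e^{-t}dt)$, take a regular conditional distribution of $\vartheta$ given the predictable $\sigma$-field of the smaller filtration. Let $\tilde\vartheta$ be its barycenter, which lies in $\Theta$ by Assumption~\ref{as:main}. Fix $u\in\R^S$ and let $\psi(\theta)$ be the L\'evy exponent of $\theta_S$ at $u$. The function $\psi$ is bounded on $\Theta$ and commutes with barycenters. For $s<t$ and any bounded $\zeta$ which is measurable at time $s$ in the smaller filtration,
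\[
 E\big[\zeta(e^{iu^\top Z^S_t}-e^{iu^\top Z^S_s})\big]
 =E\int_s^t\zeta e^{iu^\top Z^S_{r-}}\psi(\vartheta_r)\,dr
 =E\int_s^t\zeta e^{iu^\top Z^S_{r-}}\psi(\tilde\vartheta_r)\,dr .
\]
These martingale identities, for all $u$, characterize the characteristics; see \cite[Theorem~II.2.42]{JS}.
\end{proof}

\begin{lemma}\label{le:entropy}
Let $R$ be as in Lemma~\ref{le:mean}, $Q\in\fP$ and $S\subseteq\{1,\dots,d\}$. Then
\[
 \cH_{\cF^S_T}(R|Q)\ge T\,H(\bar\theta^R_S|\Theta_S).
\]
\end{lemma}

\begin{proof}
We may assume that $R\ll Q$ on $\cF_T^S$. Let $\tilde\vartheta$ be given by Lemma~\ref{le:proj} for $X$ under $Q$, and let $\bar\vartheta=\frac1TE^R\int_0^T\tilde\vartheta_t\,dt\in\Theta$. For a test $\xi=(u,M,\phi)$ on $\R^S$, put
\[
 \Psi_t=u^\top X^S(h)_t+\tr\big(M[X^S]^c_t\big)+\sum_{s\le t}(\phi-u^\top h)(\Delta X^S_s)-\int_0^t\Lambda_\xi\big((\tilde\vartheta_s)_S\big)\,ds .
\]
The jumps of $\Psi$ are $\phi(\Delta X^S)$, and It\^o's formula shows that $e^\Psi$ is a local martingale under $Q$ in the filtration of $X^S$. Thus $E^Q[e^{\Psi_T}]\le1$. An $\cF^S_T$-measurable version of $\Psi_T$ under $Q$ is also a version under $R$. The entropy inequality therefore gives
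\[
 \cH_{\cF_T^S}(R|Q)\ge E^R[\Psi_T]-\log E^Q[e^{\Psi_T}]\ge T\big\{\ell_\xi(\bar\theta^R_S)-\Lambda_\xi(\bar\vartheta_S)\big\}.
\]
As $\bar\vartheta$ does not depend on $\xi$, Lemma~\ref{le:var} completes the proof.
\end{proof}

\begin{lemma}\label{le:lower}
We have $J_T(P,y)\ge TG(y)$ for all $P\in\fQ$, $y\in K$ and $T>0$.
\end{lemma}

\begin{proof}
Suppose first that $y\in rK$ for some $0<r<1$, so that $W:=W_T^y>0$. Let $P_0$ and $P_S$ be as in Definition~\ref{de:Q}. Let $B_n\in\cF_T$ be the event that $|\log W|$, $\sup_{t\le T}|\Delta X_t|$ and the density $dP/dP_0$ on $\cF_T$ are all at most $n$. Then $P(B_n)\uparrow1$. For large $n$, define
\[
 dR=k_n^{-1}W^p1_{B_n}\,dP,\qquad k_n=E^P[W^p1_{B_n}].
\]
On $\cF_T$, the density of $R$ with respect to $P_0$ is bounded. Lemma~\ref{le:entropy}, applied to the full index set, gives $H(\bar\theta^R|\Theta)<\infty$. The L\'evy measure of $\bar\theta^R$ has bounded support, so $\bar\theta^R\in\Theta^\sharp$. For each group $S$, we have $P=P_S$ on $\cF_T^S$, and hence
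\[
 \cH_{\cF_T}(R|P)\ge\cH_{\cF^S_T}(R|P_S)\ge T\,H(\bar\theta^R_S|\Theta_S).
\]
By the definition of $R$ and Lemma~\ref{le:mean}(iii),
\[
 \frac1p\log k_n=E^R[\log W]+\frac{\cH_{\cF_T}(R|P)}{|p|}\ge T\Big\{g^{\bar\theta^R}(y)+\frac{D(\bar\theta^R)}{|p|}\Big\}\ge TG(y).
\]
Letting $n\to\infty$ proves the claim for $y\in rK$.

For general $y\in K$, we thus have $E^P[(W_T^{ry})^p]\le e^{pTG(ry)}\le e^{pTrG(y)}$. Since $W_T^{ry}\to W_T^y$ a.s.\ as $r\uparrow1$, Fatou's lemma finishes the proof.
\end{proof}

We turn to the construction of unfavorable models. The next lemma is the key step. It says that a product density can be inserted into a product measure, without changing any of the prescribed marginals, with a weight that is limited only by those marginals, up to a polynomial factor. No relation between the $\sigma$-fields is assumed.

\begin{lemma}\label{le:hide}
Let $(E,\mathcal E,q)$ be a probability space with sub-$\sigma$-fields $\cG_1,\dots,\cG_n$. Let $f$ be a probability density with $f\le A$ and $E^q[f|\cG_k]\le a$ for all $k$, where $a,A$ are constants. For every $N\ge1$ there is a bounded probability density $\varrho$ on $(E^N,q^{\otimes N})$ such that
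\[
 E^{q^{\otimes N}}[\varrho\,|\,\cG_k^{\otimes N}]=1\quad\text{for all }k,\qquad
 \varrho\ge\frac12+\frac{f^{\otimes N}}{2a^N(1+NA)^{n-1}} .
\]
\end{lemma}

\begin{proof}
Put $f_k=E^q[f|\cG_k]$ and $\Delta_k=f-f_k$. Then $|\Delta_k|\le A$, and $a\ge1$. For $m\ge0$ we have the telescoping identity
\[
 f^{\otimes m}=f_k^{\otimes m}+\sum_{i=1}^mf_k^{\otimes(i-1)}\otimes\Delta_k\otimes f^{\otimes(m-i)}.
\]
Apply it with $k=1$ to $f^{\otimes N}$. In each term containing $\Delta_1$, apply it with $k=2$ to the trailing power of $f$, and continue in this way up to $k=n$. We obtain $f^{\otimes N}=r+s$, where
\[
 r=\sum_{j=0}^{n-1}\ \sum_{\substack{m_1,\dots,m_{j+1}\ge0\\ m_1+\dots+m_{j+1}=N-j}}
 f_1^{\otimes m_1}\otimes\Delta_1\otimes\cdots\otimes f_j^{\otimes m_j}\otimes\Delta_j\otimes f_{j+1}^{\otimes m_{j+1}}
\]
and $s$ is a finite sum of tensor products, each having all of $\Delta_1,\dots,\Delta_n$ among its factors. Conditional expectation given $\cG_k^{\otimes N}$ acts factor by factor and annihilates $\Delta_k$. Hence it annihilates $s$, for every $k$. The inner sum in $r$ has $\binom Nj$ terms, so
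\[
 |r|\le\sum_{j=0}^{n-1}\binom Nja^{N-j}A^j\le a^N(1+NA)^{n-1}=:C.
\]
The function $\varrho=1+s/(2C)=1+(f^{\otimes N}-r)/(2C)$ has the required properties.
\end{proof}

Call a law \emph{switching} if, for some $\tau>0$, it is obtained by running on each interval $[j\tau,(j+1)\tau]$ an independent L\'evy process whose triplet is drawn independently from a finite subset of $\Theta$. Switching laws belong to $\fP$: reveal all the draws at time zero and apply Lemma~\ref{le:proj} to the full index set.

\begin{lemma}\label{le:regime}
Let $\theta\in\Theta^\sharp$, $y\in K$, $\eps>0$, and let $\lambda>g^\theta(y)$ be real. There are $L>0$, a switching law $Q'$ and laws $P',R$ with the following properties.
\begin{enumerate}
\item $P'$ is locally equivalent to $Q'$ and gives every group the same law as $Q'$. In particular, $P'\in\fQ$. The increment processes over the intervals $[jL,(j+1)L]$ are i.i.d.\ under $P'$.
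\item For all $t\in L\N$, we have $W_t^y\le e^{\lambda t}$ $R$-a.s., and on $\cF_t$,
\[
 R\le e^{\eps t}P^\theta,\qquad R\le e^{(D(\theta)+\eps)t}P'.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cS=\{S_1,\dots,S_n\}$, $S_0=\{1,\dots,d\}$ and $\delta=\eps/4$. Choose $\vartheta^0,\dots,\vartheta^n\in\Theta$ such that $H_k:=H(\theta_{S_k}|\vartheta^k_{S_k})$ is finite for $k=0$ and at most $D(\theta)+\delta$ for $k\ge1$. For $\tau\in\N$, let $E$ be the space of paths on $[0,\tau]$, let $\cG_k=\cF_\tau^{S_k}$, and let $Z_k$ be the density of $P^\theta$ with respect to $P^{\vartheta^k}$ on $\cG_k$.

Under $P^\theta$, the variable $\log Z_k$ is a sum of $\tau$ i.i.d.\ integrable terms with mean $H_k$, by~\eqref{eq:classical}. Likewise, $\log W_\tau^y$ is a sum of $\tau$ i.i.d.\ terms with integrable positive part and mean $g^\theta(y)$. By the law of large numbers, we can fix $\tau$ such that $2(n+1)\le e^{\delta\tau}$ and the event
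\[
 B=\{W^y_\tau\le e^{\lambda\tau}\}\cap\bigcap_{k=0}^n\{Z_k\le e^{(H_k+\delta)\tau}\}
\]
has $P^\theta(B)\ge1/2$. On $E$, put $\mu=P^\theta(\,\cdot\,|B)$ and $q=\frac1{n+1}\sum_{k=0}^nP^{\vartheta^k}$. For $B'\in\cG_k$,
\[
 \mu(B')\le2P^\theta\big(B'\cap\{Z_k\le e^{(H_k+\delta)\tau}\}\big)\le e^{(H_k+2\delta)\tau}q(B').
\]
The case $k=0$ shows that $f=d\mu/dq$ exists and is bounded by some $A$. The cases $k\ge1$ show that $E^q[f|\cG_k]\le a:=e^{(D(\theta)+3\delta)\tau}$.

Now choose $N$ with $2(1+NA)^{n-1}\le e^{\delta N\tau}$ and put $L=N\tau$. The density of Lemma~\ref{le:hide} satisfies $\varrho\ge\frac12+e^{-(D(\theta)+\eps)L}f^{\otimes N}$. Identify $E^N$ with the paths on $[0,L]$ by concatenation. Let $Q'$, $P'$ and $R$ be the laws obtained by concatenating i.i.d.\ pieces with distributions $q^{\otimes N}$, $\varrho\,q^{\otimes N}$ and $\mu^{\otimes N}$, respectively. Then~(i) and the last inequality in~(ii) follow from the properties of $\varrho$. The rest of~(ii) holds because $\mu\le2P^\theta\le e^{\eps\tau}P^\theta$, $\mu(B)=1$, and $W^y$ is multiplicative over the pieces.
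\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
By Lemma~\ref{le:minimax}, there are $\theta\in\Theta^\sharp$ and a maximizer $y_*$ of $g^\theta$ such that $g^\theta(y_*)+D(\theta)/|p|\le v+\eps$. Apply Lemma~\ref{le:regime} with $y=y_*$ and $\lambda=g^\theta(y_*)+\eps$. Let $\pi\in\cA$ and $t\in L\N$. As $R$ is absolutely continuous on $\cF_t$ with respect to both $P'$ and $P^\theta$, the wealths computed under these two laws agree $R$-a.s. Lemma~\ref{le:num} gives
\[
 E^R[W_t^\pi]\le e^{\lambda t}E^R[W_t^\pi/W_t^{y_*}]\le e^{(\lambda+\eps)t}.
\]
Since $x\mapsto x^p$ is convex and decreasing, it follows that
\[
 E^{P'}[(W_t^\pi)^p]\ge e^{-(D(\theta)+\eps)t}E^R[(W_t^\pi)^p]\ge e^{-(D(\theta)+\eps)t}e^{p(\lambda+\eps)t}.
\]
With $\eps'=(3+1/|p|)\eps$, we conclude that
\begin{equation}\label{eq:grid}
 E^{P'}[(W_t^\pi)^p]\ge e^{p(v+\eps')t}\quad\text{for all }\pi\in\cA,\ t\in L\N.
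\end{equation}

It remains to randomize the time origin. Let $P^u$ and $Q^u$ be the laws of $X_{u+\cdot}-X_u$ under $P'$ and $Q'$, and set
\[
 P=\frac1L\int_0^LP^u\,du,\qquad Q=\frac1L\int_0^LQ^u\,du.
\]
Since $u\mapsto P^u$ has period $L$, the increments of $X$ are stationary under $P$. The laws $P$ and $Q$ are locally equivalent and agree on each group. Moreover $Q\in\fP$, by the argument for switching laws with $u$ also revealed at time zero. Thus $P\in\fQ$.

Given $\pi\in\cA$ and $T$, choose $t\in L\N\cap[T+L,T+2L]$. For $u\in[0,L]$, define $\pi^u\in\cA$ by $\pi^u_s=\pi_{s-u}(X_{u+\cdot}-X_u)1_{(u,u+T]}(s)$. A stochastic integral of a bounded predictable process under $P$ is a version of the integral under $P^u$ for a.e.\ $u$; this is clear for elementary integrands and extends by the monotone class theorem. Therefore, by~\eqref{eq:grid},
\[
 E^P[(W_T^\pi)^p]=\frac1L\int_0^LE^{P'}\big[(W_t^{\pi^u})^p\big]\,du\ge e^{p(v+\eps')t}.
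\]
Hence $J_T(P,\pi)\le(T+2L)(v+\eps')$. As $\eps$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part~(i) is contained in Lemmas~\ref{le:minimax} and~\ref{le:lower}. Part~(ii) follows from~(i) and Theorem~\ref{th:worst}.

For~(iii), Lemma~\ref{le:lower} gives the lower bound. Conversely, let $\theta\in\Theta^\sharp$, $\lambda>g^\theta(y)$ and $\eps>0$. Lemma~\ref{le:regime}(ii) yields $P'\in\fQ$ with
\[
 J_L(P',y)\le L\Big(\lambda+\frac{D(\theta)+\eps}{|p|}\Big).
\]
If $T=jL+s$ with $j\ge1$ and $0\le s<L$, independence gives $J_T(P',y)=jJ_L(P',y)+J_s(P',y)$. The last term is bounded above uniformly in $s$, since $E^{P'}[(W_s^y)^p]\ge E^{P'}[(\sup_{r\le L}W_r^y)^p]>0$. Hence
\[
 \limsup_{T\to\infty}\frac1T\inf_{P\in\fQ}J_T(P,y)\le\lambda+\frac{D(\theta)+\eps}{|p|},
\]
and the infimum of the right-hand side over $\theta,\lambda,\eps$ is $G(y)$.
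\end{proof}

\section{Proofs for the Special Cases}\label{se:special}

\begin{proof}[Proof of Corollary~\ref{co:BS}]
The elements of $\Theta^\sharp$ are $\theta=(b-u,c,0)$ with $u\in\R^d$, and $D(\theta)=\frac12\|u\|_*^2$, where $\|u\|_*^2=\max_{S\in\cS}u_S^\top c_{SS}^{-1}u_S$. The unit ball of $\|\cdot\|_\cS$ is the convex hull of the ellipsoids $\{y:y^\top cy\le1,\ y_i=0\text{ for }i\notin S\}$. Its support function is $\|\cdot\|_*$, so the two norms are dual. Thus
\[
 \inf_u\Big\{-y^\top u+\frac{\|u\|_*^2}{2|p|}\Big\}=-\frac{|p|}2\|y\|_\cS^2,
\]
which is~\eqref{eq:BS}. By the triangle inequality, $\|y\|_\cS^2\ge y^\top cy$. Equality requires that all pieces of an optimal decomposition be nonnegative multiples of $y$, so it holds exactly when $y$ is supported in one group. As Merton's maximizer is unique, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:second}]
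Write $g=g^{(b,c,0)}$, $s=\|\hat y\|_\cS$ and $I=\{i:\hat y_i\ne0\}$. Let $Q_0=P^{(0,c,0)}$ be the martingale measure. Every $P\in\fQ$ satisfies $P\ll Q_0$ on $\cF_T$.

\emph{Lower bound.} For $i\in I$, put $a_i=\sigma_i|\hat y_i|/s$ and $\zeta_i=\sgn(\hat y_i)(X_T^i-b_iT)/\sigma_i$. Let $\bar\zeta=\sum_Ia_i\zeta_i$, so that $W_T^{\hat y}=\exp(Tg(\hat y)+s\bar\zeta)$. Consider the claim
\[
 \Phi(X_T)=e^{Tg(\hat y)}\chi(\zeta),\qquad \chi(x)=\Big(\sum_{i\in I}a_ie^{psx_i}\Big)^{1/p}.
\]
Under every $P\in\fQ$, each $\zeta_i$ has law $N(0,T)$. As $\sum_Ia_i=1$, we get $E^P[\Phi(X_T)^p]=e^{pTv}$.

The gradient of $\log\Phi$ is a convex combination of the vectors $s\sgn(\hat y_i)e_i/\sigma_i$, where $e_i$ is the $i$th unit vector, so it lies in $K$. Let $\Phi_t(x)=E^{Q_0}[\Phi(x+X_{T-t})]$. Then $\nabla\log\Phi_t$ is an average of values of $\nabla\log\Phi$ and also lies in $K$. By It\^o's formula, the strategy $\pi_t=\nabla\log\Phi_t(X_{t-})$ has terminal wealth $\Phi(X_T)/\Phi_0(0)$. Hence $V_T\ge Tv-\log\Phi_0(0)$. Now
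\[
 \Phi_0(0)=E^{Q_0}\big[W_T^{\hat y}\,\chi(\zeta-\bar\zeta\mathbf 1)\big].
\]
Under the probability $W_T^{\hat y}\,dQ_0$, the vector $\zeta-\bar\zeta\mathbf 1$ is Gaussian on the hyperplane $\{x\in\R^I:\sum a_ix_i=0\}$. Its covariance there is $T$ times a fixed nondegenerate form, so its density is at most $CT^{-(m-1)/2}$. Since $\chi(x)\le C\exp(s\min_ix_i)$ is integrable on the hyperplane, $\Phi_0(0)\le C'T^{-(m-1)/2}$.

\emph{Upper bound.} Put $w=(b-c\hat y)/(|p|s)$. The first-order condition for~\eqref{eq:BS} gives $w_i=\sigma_i\sgn(\hat y_i)$ for $i\in I$, and by assumption $|w_i|<\sigma_i$ for $i\notin I$. The positive semidefinite matrix $\Gamma=ww^\top+\diag(\sigma_i^2-w_i^2)$ thus has rank $d-m+1$ and the same diagonal as $c$. Moreover,
\[
 \Gamma\hat y=sw,\qquad (c+|p|\Gamma)\hat y=b,\qquad v=\tfrac12b^\top\hat y.
\]
For $T\ge1$, let $\Gamma_T=(T-1)\Gamma+c$. Define $P$ by reweighting $P^{(b,c,0)}$ with the function of $X_T$ that changes the law of $X_T$ to $N(bT,\Gamma_T)$. The Brownian bridge on $[0,T]$ and the increments after $T$ keep their joint law and stay independent of $X_T$, and each $X^i_T$ keeps its law. Hence $P\in\fQ$. Also,
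\[
 J_T(P,\hat y)=Tg(\hat y)+\tfrac p2\hat y^\top\Gamma_T\hat y=Tv+O(1),
\]
which together with Theorem~\ref{th:main}(i) proves the assertion about $\hat y$.

Let $\alpha=1/(1-p)$ and let $Z=dP/dQ_0$ on $\cF_T$. It is the ratio of the densities of $N(bT,\Gamma_T)$ and $N(0,Tc)$ at $X_T$. For $W=W_T^\pi$ with $\pi\in\cA$, H\"older's inequality and $E^{Q_0}[W]\le1$ give
\[
 E^{Q_0}[Z^\alpha]=E^{Q_0}[(ZW^p)^\alpha W^{1-\alpha}]\le E^P[W^p]^\alpha .
\]
Evaluating the Gaussian integral, with $\Sigma=\alpha Tc+(1-\alpha)\Gamma_T$, we find
\[
 J_T(P,\pi)\le\frac{\log E^{Q_0}[Z^\alpha]}{\alpha-1}
 =\frac{\alpha T^2}2b^\top\Sigma^{-1}b+\frac1{2(1-\alpha)}\log\frac{\det\Sigma}{(\det\Gamma_T)^{1-\alpha}(\det Tc)^\alpha}.
\]
Since $\Sigma=\alpha T(c+|p|\Gamma)+O(1)$, the first term is $Tv+O(1)$. Since $\det\Gamma_T$ has exact order $T^{d-m+1}$, the second is $\frac{m-1}2\log T+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
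The set $\Theta$ is defined by affine Borel conditions and is bounded in terms of the marginals, so Assumption~\ref{as:main} holds. Let $m_i=b_i+\int(z-h(z))\,F_i(dz)$. Then
\[
 \kappa_i(u)=-um_i+\frac12c_iu^2+\int(e^{-uz}-1+uz)\,F_i(dz).
\]
Our assumptions exclude that $c_i$ and $F_i$ both vanish, so $\kappa_i$ is strictly convex.

For $i\ge2$, let $\theta^i$ be the transform~\eqref{eq:girsanov} of $\vartheta^i$ with $\beta=-u_i$ and $Y(z)=e^{-u_iz}$. Its mean is $-\kappa_i'(u_i)=0$, and its entropy rate is $u_i\kappa_i'(u_i)-\kappa_i(u_i)=\eta_i$. As the mean vanishes, $g^{\theta^i}(t)<0$ for $t\in(0,1]$.

The first-order condition of the classical problem for the first stock is
\[
 \varphi_p(t):=m_1+(p-1)c_1t+\int z\big[(1+tz)^{p-1}-1\big]\,F_1(dz)=0.
\]
The function $\varphi_p$ is strictly decreasing. By dominated convergence, $\varphi_p(u/|p|)\to-\kappa_1'(u)$ as $p\to-\infty$. For large $|p|$ there is thus a unique zero $t_p\in(0,1)$, and $|p|t_p\to u_1$. Let $\theta^1$ be the transform of $\vartheta^1$ with $\beta=pt_p$ and $Y(z)=(1+t_pz)^p$, and put $H_p=H(\theta^1|\vartheta^1)$. Substitution gives $(g^{\theta^1})'(t_p)=\varphi_p(t_p)=0$ and
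\[
 g^{\theta^1}(t_p)+\frac{H_p}{|p|}=t_pm_1+\frac{p-1}2c_1t_p^2+\int\Big[\frac{(1+t_pz)^p-1}p-t_pz\Big]F_1(dz)=:v_1.
\]
Moreover, $H_p\to\eta_1$, because the entropy integrands converge pointwise and are bounded by $Cz^2$. Let $|p|$ be so large that $H_p\ge\eta_i$ for all $i\ge2$.

Let $\theta$ be the triplet of $d$ independent L\'evy processes with triplets $\theta^i$. It has finite entropy rate relative to the independent combination of the $\vartheta^i$. Hence $\theta\in\Theta^\sharp$, and $D(\theta)=H_p$. Its L\'evy measure is carried by the axes, so
\[
 G(y)\le\sum_{i=1}^dg^{\theta^i}(y_i)+\frac{H_p}{|p|}\le v_1,\qquad y\in K,
\]
and the second inequality is strict unless $y=t_pe_1$. On the other hand, the wealth of $t_pe_1$ depends only on $X^1$, so $J_T(P,t_pe_1)=Tv_1$ for every $P\in\fQ$. Theorem~\ref{th:main}(iii) yields $G(t_pe_1)=v_1$.
\end{proof}

\begin{thebibliography}{99}
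\small

\bibitem{Br} J.~Brodie, I.~Daubechies, C.~De~Mol, D.~Giannone, and I.~Loris. Sparse and stable Markowitz portfolios. \emph{Proc. Natl. Acad. Sci. USA}, 106:12267--12272, 2009.

\bibitem{CT} R.~Cont and P.~Tankov. \emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC, Boca Raton, 2004.

\bibitem{CN} D.~Criens and L.~Niemann. Robust utility maximization with nonlinear continuous semimartingales. arXiv:2206.14015, 2022.

\bibitem{DLN} X.~V. Doan, X.~Li, and K.~Natarajan. Robustness to dependency in portfolio optimization using overlapping marginals. \emph{Oper. Res.}, 63:1468--1488, 2015.

\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, New York, 1997.

\bibitem{ES} F.~Esche and M.~Schweizer. Minimal entropy preserves the L\'evy property: how and why. \emph{Stochastic Process. Appl.}, 115:299--327, 2005.

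\bibitem{FPW} J.-P. Fouque, C.~S. Pun, and H.~Y. Wong. Portfolio optimization with ambiguous correlation and stochastic volatilities. \emph{SIAM J. Control Optim.}, 54:2309--2338, 2016.

\bibitem{JOV} L.~Jacob, G.~Obozinski, and J.-P. Vert. Group lasso with overlap and graph lasso. In \emph{Proc. 26th International Conference on Machine Learning}, 433--440, 2009.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, Berlin, 2nd edition, 2003.

\bibitem{KK} I.~Karatzas and C.~Kardaras. The num\'eraire portfolio in semimartingale financial models. \emph{Finance Stoch.}, 11:447--493, 2007.

\bibitem{KR} C.~Kardaras and S.~Robertson. Ergodic robust maximization of asymptotic growth. arXiv:1801.06425, 2018.

\bibitem{Kn} T.~Knispel. Asymptotics of robust utility maximization. \emph{Ann. Appl. Probab.}, 22:172--212, 2012.

\bibitem{LM} Z.~Liang and M.~Ma. Robust consumption-investment problem under CRRA and CARA utilities with time-varying confidence sets. arXiv:1811.12149, 2018.

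\bibitem{LZ} J.~Liu and X.~Zeng. Correlation ambiguity and under-diversification. Preprint, 2017.

\bibitem{LL} P.~Liu and Y.~Liu. Portfolio diversification and concentration under dependence uncertainty: a majorization approach. arXiv:2609.04496, 2026.

\bibitem{NN} A.~Neufeld and M.~Nutz. Robust utility maximization with L\'evy processes. \emph{Math. Finance}, 28:82--105, 2018. arXiv:1502.05920.

\bibitem{PP} G.~Ch. Pflug and M.~Pohl. A review on ambiguity in stochastic portfolio optimization. \emph{Set-Valued Var. Anal.}, 26:733--757, 2018.

\bibitem{PWZ} H.~Pham, X.~Wei, and C.~Zhou. Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. arXiv:1809.01464, 2018.

\bibitem{Si} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{Vo} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7:147--163, 1962.

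\bibitem{Yu} L.~Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051, 2019.

\bibitem{YT} L.~Yu and V.~Y.~F. Tan. Asymptotic coupling and its applications in information theory. \emph{IEEE Trans. Inform. Theory}, 65:1321--1344, 2019.

\end{thebibliography}
\end{document}
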